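# A Tight 4/3 Gap between Arc Cuts and Fractional Multicommodity Flows on Bidirectional Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myung showed that the cut condition does not guarantee a multicommodity flow on a bidirectional cycle, and he solved the feasibility problem by linear programming instead. We determine how closely cuts can describe feasibility on these graphs. If every set of arcs has capacity at least the demand that it disconnects, then a fractional flow exists once all capacities are multiplied by 4/3. For every cycle with at least four nodes, an example with three commodities shows that no smaller factor works. Earlier work showed that some constant factor suffices.

Keywords: Multicommodity Flows, Cycles, Cut Condition, Flow-Cut Gap

## 1. Introduction

A bidirectional cycle $D=(V,A)$ has nodes $1,\dots,n$, taken modulo $n$. Its $i$-th *link* consists of the clockwise arc $(i,i+1)$ and the counterclockwise arc $(i+1,i)$. Each arc $a$ has a capacity $c(a)\ge 0$, and each commodity $i\in K$ has a source $s_i$, a sink $t_i$ and a demand $d(i)\ge 0$. A fractional flow divides every demand between its two paths. The *congestion* of an instance is the least $\alpha$ such that some flow puts at most $\alpha c(a)$ on every arc $a$. The instance is feasible when its congestion is at most 1.

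Cuts give two necessary conditions for feasibility. The *node cut condition* asks that the capacity entering each node set be at least the demand entering it. The stronger *arc cut condition* asks that
$$c(F)\ \ge\ \sum\{d(i): \text{every path from } s_i \text{ to } t_i \text{ meets } F\}\qquad\text{for all } F\subseteq A .$$
The supremum of the congestion over instances satisfying the arc cut condition is the directed *flow-cut gap*. It is also the integrality gap of the standard linear programming (LP) relaxation of the directed non-bipartite sparsest cut problem [7].

On an undirected cycle, cuts characterize fractional feasibility [6]. Myung [5] gave a bidirectional cycle that satisfies the node cut condition and has no feasible flow. He then solved the integer feasibility problem by LP, building on Wan and Yang [8]. Becker *et al.* [1] also noted that the cut condition fails. This raises the question of how much is lost when the LP is replaced by a test on cuts.

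For general digraphs, the flow-cut gap can grow polynomially with the number of nodes [2]. Debgupta, Skutella and Warode [3] compare five necessary conditions, among which the two above are (C1) and (C3). They also find exact gaps for a family of "bypass" networks, which are not cycles. The closest result to ours is due to Salmasi, Sidiropoulos and Sridhar [7, Theorem 1.2], who proved that the flow-cut gap of bidirectional cycles is $O(1)$. We determine its value.

**Theorem 1:** *Every instance on a bidirectional cycle that satisfies the arc cut condition has congestion at most $4/3$. For every $n\ge4$, some such instance on $n$ nodes has congestion exactly $4/3$.*

Section 2 gives the extremal example and shows that the node cut condition admits no constant bound. Sections 3 to 5 prove the upper bound. As in [4, 7], we turn the optimal dual lengths into a weighted family of cuts. The work lies in finding families that lose no more than one third.

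## 2. Two examples on a bidirectional cycle

The first example is elementary and explains why we use arc cuts. Give capacity 1 to the clockwise arcs and 0 to the others, and place a unit demand from $i+1$ to $i$ for every $i$. For a nonempty proper node set, the entering capacity and the entering demand both equal its number of maximal runs of consecutive nodes. So the node cut condition holds, but the congestion is $n-1$.

The second example is given in Table 1. It has unit demands for the three pairs $(1,3)$, $(2,4)$ and $(4,1)$.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c(i,i+1)$ | 3 | 1 | 3 | 0 |
| $c(i+1,i)$ | 1 | 3 | 1 | 3 |

Table 1. Capacities that satisfy the arc cut condition but force congestion 4/3

The total demand is 3, so only sets $F$ with $c(F)\le2$ need checking. Such a set contains at most two of the three unit arcs, and possibly the zero arc.

- Disconnecting $(1,3)$ requires the unit arcs $(2,3)$ and $(4,3)$.
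- Disconnecting $(2,4)$ requires the unit arcs $(2,3)$ and $(2,1)$.
- Disconnecting $(4,1)$ requires at least one unit arc.

Hence $j\le 2$ unit arcs disconnect at most $j$ pairs, and the arc cut condition holds.

Every path for $(1,3)$ or $(2,4)$ uses a unit arc, and the only usable path for $(4,1)$ uses two. The three unit arcs therefore carry at least 4 in total, so the congestion is at least $4/3$. For $n>4$, subdivide the fourth link, give one of the new clockwise arcs capacity 0, and give the other new arcs capacity 3.

## 3. Covering a circle of signed points

For the rest of the paper, suppose that an instance satisfies the arc cut condition and has congestion $\alpha>4/3$. We derive a contradiction.

The feasible pairs $(c,d)$ form a closed set. By increasing $c$ and decreasing $d$ slightly, we may assume that the data are rational and $c>0$. Fix an optimal flow. LP duality gives lengths $\ell\ge0$, not all zero, such that every path carrying flow is shortest and every arc $a$ of positive length carries exactly $\alpha c(a)$. Scale the lengths to even integers, and let $f$ be the optimal flow divided by $\alpha$.

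Going clockwise, replace the $i$-th link by $\ell(i,i+1)$ *plus points* followed by $\ell(i+1,i)$ *minus points*. Each point $v$ inherits the capacity $c(v)$ of its arc. This gives a circle of $q$ points, $p$ of which are minus. Some shortest path has positive length, so both signs occur. After reflecting the cycle if necessary,
$$\rho=(q-p)/p\ \ge 1 .$$

Scale $c$ and $d$ so that a cheapest minus point $z_0$ has capacity 1. Let $e$ be a cheapest plus point, and put $\gamma=c(e)$. Number the points $1,\dots,q$ clockwise so that $e=q$. Let $pC$ be the total capacity of the plus points and $3pw$ that of all points. Then
$$3w\ge 1+C,\qquad C\ge\rho\gamma. \tag{1}$$

An *interval* is a set $I$ of cyclically consecutive points. Let $I^+$ be the set of plus points inside $I$, and $I^-$ the set of minus points outside $I$. Then $|I^+|-|I^-|=|I|-p$. We call $I$ *short* if $|I|\le p$ and *long* if $|I|\ge p$.

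The links from $s_i$ clockwise to $t_i$ determine an interval $I$, and the two paths of commodity $i$ correspond to $I^+$ and $I^-$. So clockwise flow occurs only for short intervals, and counterclockwise flow only for long ones.

A multiset $F$ of points *separates* $I$ if it meets both $I^+$ and $I^-$. Sizes and capacities of multisets are counted with multiplicity. A *family* $\mathcal F$ is a nonempty finite collection of nonempty multisets with positive weights. Its cost $c(\mathcal F)$ is the weighted sum of their capacities, and $\operatorname{sep}(I)$ is the total weight of the members that separate $I$. Weights are 1 unless specified.

We say that $\mathcal F$ *covers* a multiset $Z$ if
$$\operatorname{sep}(I)\ge|Z\cap I^+|\ \text{ for all short } I,\qquad \operatorname{sep}(I)\ge|Z\cap I^-|\ \text{ for all long } I .$$
For a plus point $o$, it covers $Z$ *up to $o$* if the first inequality is allowed to fail by at most 1 when $o\in I$.

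**Lemma 1:** *If $\mathcal F$ covers $Z$, then $c(\mathcal F)>\frac43c(Z)$. If it covers $Z$ up to $o$, then $c(\mathcal F)>\frac43(c(Z)-c(o))$.*

*Proof.* If $F$ separates the interval of a commodity, then the arcs of $F$ disconnect that commodity. So the flow in $f$ of the commodities separated by $F$ is at most $c(F)/\alpha<\frac34c(F)$. Take the weighted sum over $\mathcal F$. A path with interval $I$ is counted $\operatorname{sep}(I)$ times, which is at least the number of points of $Z$ on its arcs. The arc of each point $v$ carries exactly $c(v)$, so the sum is at least $c(Z)$. In the second case, we lose at most the flow through the arc of $o$, which is $c(o)$. ∎

In particular, a family covering the whole circle costs more than $4pw$. In other words, *its cost exceeds the total capacity of the points by more than $pw$.*

A *column* is a residue class of $\{1,\dots,q\}$ modulo $p$. Its *height* $h$ is its number of minus points, and it is *free* if $h=0$. The $p$ heights sum to $p$. So the number of free columns is the sum of $h-1$ over the other columns, and we can partition the columns into *groups*, each consisting of a column of height $h\ge1$ and $h-1$ free columns.

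The next lemma holds for any circle of signed points.

**Lemma 2:** *Let $Z$ be the union of a column $X$ of height $h\ge1$ and $h-1$ free columns.*

*(a) If $q=2p$, or if $q=3p$ and $h=1$, then $\{Z\}$ covers $Z$.*

*(b) If $q=3p$, $h\ge2$ and $z_0$ is any minus point, then some family of cost $c(Z)+c(z_0)$ covers $Z$.*

*Proof.* Since $p$ divides $q$, a short interval contains at most one point of each column, and a long interval contains at least one. This gives (a).

For (b), first let $h=2$. Let $Y$ be the free column, let $z,z'$ be the minus points of $X$, and let $v$ be its plus point. List $z,z',z_0$ in clockwise order from $v$ as $m_1,m_2,m_3$, allowing a repetition. Take the two sets $Y\cup\{m_1,m_3\}$ and $\{v,m_2\}$.

No short interval contains both $m_1$ and $m_3$, or both $v$ and $m_2$. So the inequalities for short intervals hold. Now let $I$ be long. If it misses both $z$ and $z'$, then it contains $v$, misses $m_2$, and misses one of $m_1,m_3$. Thus both sets separate it. If it misses exactly one of $z,z'$, then the first set separates it unless $m_1,m_3\in I$. In that event $m_2\notin I$, hence $v\in I$, and the second set separates it.

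Next let $h=3$, with free columns $Y_1,Y_2$. Write $X=\{z_1,z_2,z_3\}$ so that $z_0$ lies on the closed stretch between $z_1$ and $z_2$ that avoids $z_3$. Take $Y_1\cup\{z_1,z_2\}$ and $Y_2\cup\{z_3,z_0\}$. No short interval contains both minus points of either set. A long interval is separated by the first set if it misses $z_1$ or $z_2$, and by the second if it misses $z_3$. If it misses both $z_1$ and $z_2$, then it contains $z_3$ and misses $z_0$, so both sets separate it. ∎

To *pad* the circle is to insert copies of a point next to that point. An interval $I$ extends to the interval $I'$ containing all copies of its points. Covering a whole circle means that $\operatorname{sep}(I)\ge\min(|I^+|,|I^-|)$ for all $I$, and padding does not decrease this minimum. So a family covering the padded circle also covers the original one, once the copies are identified.

We apply Lemma 2 to all groups of three padded circles, and then apply Lemma 1.

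First, insert $q-2p$ copies of $z_0$, so that half of the points are minus. This gives
$$w<\rho-1. \tag{2}$$

Second, if $\rho\ge2$, insert $(\rho/2-1)p$ copies of $z_0$. This number is an integer because the lengths are even. One third of the points are now minus, and at most $\rho p/4$ groups have $h\ge 2$. Hence
$$w<3\rho/4-1\qquad(\rho\ge2). \tag{3}$$

Third, if $\rho\le2$, insert copies $q+1,\dots,3p$ of $e$. No height changes. If $xp$ denotes the number of columns of height at least 2, then
$$w<(2-\rho)\gamma+x\qquad(\rho\le2). \tag{4}$$

## 4. Covering the circle by chains

We now construct families on the original circle. Put
$$k=\lceil q/p\rceil,\qquad r=kp-q,\qquad \tau=r/p=k-1-\rho .$$
By (2), $k\ge3$. Every height is at most $k$. In this section, "left" and "right" refer to the linear order $1,\dots,q$.

A *piece* is either a column of height 1, or a column $X$ of height $h\ge2$ together with $h-1$ copies $Y_1,\dots,Y_{h-1}$ of one free column $Y$. Let $z_1<\dots<z_h$ be its minus points. The open intervals $(z_j,z_{j+1})$ are the *gaps* of $X$. Every gap contains a point of every free column.

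Choose half-integers $\xi_j$ with $z_j<\xi_j<z_{j+1}$. They partition the piece into *chains* $T_1,\dots,T_h$, where $T_j$ consists of

- the points of $Y_{j-1}$ left of $\xi_{j-1}$,
- the points of $X$ between $\xi_{j-1}$ and $\xi_j$, and
- the points of $Y_j$ right of $\xi_j$.

Here $Y_0=Y_h=\emptyset$, $\xi_0=0$ and $\xi_h=q+1$. The chain $T_j$ has exactly one minus point, $z_j$, which we call its *root*.

For $1\le j<h$, let $b_j<b_j'$ be the points of $X\cup Y$ nearest to $\xi_j$ on either side. One lies in $X$ and the other in $Y$. We call $B_j=[b_j,b_j']$ a *bridge*. One of $T_j,T_{j+1}$ contains both ends and *owns* the bridge. The other has no point in $(b_j'-p,\ b_j+p)$ and *skips* it. Consecutive points of a chain differ by at least $p$, except for the ends of a bridge that it owns.

The chain $T_j$ *starts* in $X$ if $j=1$ and in $Y$ otherwise. It *ends* in $X$ if $j=h$ and in $Y$ otherwise. Let $\operatorname{first}(T)$ be the least point of the column in which $T$ starts, and $\operatorname{last}(T)$ the greatest point of the column in which it ends. Call $T$ *open* if
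$$\operatorname{first}(T)+q-\operatorname{last}(T)>p .$$
This property does not depend on the $\xi_j$. We add $e$ to every open chain.

We also *repair* the bridges. To do so, select some chains of the piece, no two of them consecutive, and fix the $\xi_j$ as follows.

- **Selected chains.** If $T_j$ is selected, put $\xi_{j-1}=z_j-\frac12$ when $j>1$, and $\xi_j=z_j+\frac12$ when $j<h$. Then $T_j$ owns the adjacent bridges, and its root is an end of each. Add to $T_j$ a second minus point $z^*\ne z_j$ of $X$. We require $z^*=z_2$ if $j=1$, and $z^*=z_{h-1}$ if $j=h$.
- **Remaining gaps.** If neither $T_j$ nor $T_{j+1}$ is selected, let $o$ be a cheapest plus point in $(z_j,z_{j+1})$. Put $\xi_j=o+\frac12$, so that $o\in B_j$, and add $o$ to the chain that skips $B_j$.

Let $R(P)$ be the least total capacity added in a repair of the piece $P$. For $h=1$, nothing is added and $R(P)=0$.

A *weighting* gives each piece a weight $y(P)\ge0$ so that every column has total weight 1, counting copies. Each chain receives the weight of its piece, so the chains have total weight $p$. Let $\kappa p$ be the weight of the open chains.

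**Lemma 3:** *For every weighting, the repaired chains cover the circle. Consequently,*
$$w<\frac1p\sum_P y(P)R(P)+\kappa\gamma. \tag{5}$$

*Proof.* Consider the chains after $e$ has been added but before the repair points are added. Say that $T$ *reaches* $I$ if $I$ contains a point of $T$ or an entire bridge skipped by $T$. We first show that the chains reaching $I$ have weight at least $\min(p,|I|)$.

Suppose that $I$ is a short interval of the linear order, and ignore the added copies of $e$. Within a piece, the number of points in $I$ equals the number of chains having a point in $I$ plus the number of bridges contained in $I$. The chain skipping such a bridge has no point in $I$. It cannot skip two such bridges, since its root would lie between them. So at least as many chains reach $I$ as the piece has points in $I$. Summing with weights gives at least $|I|$. A long interval of the linear order contains one with exactly $p$ points, so the claim holds for it too.

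Any other interval has the form $I=[v,q]\cup[1,u]$ and contains $e$. Every chain $T$ reaches $[1,\operatorname{first}(T)]$, because $\operatorname{first}(T)$ either belongs to $T$ or is the right end of a bridge skipped by $T$. Likewise $T$ reaches $[\operatorname{last}(T),q]$. A chain that does not reach $I$ is not open, and so it satisfies
$$u<\operatorname{first}(T)\le p+\operatorname{last}(T)-q\le p+v-1-q .$$
Each value of $\operatorname{first}(T)$ in $\{1,\dots,p\}$ occurs with total weight 1. These chains therefore have weight at most $\max(0,p-|I|)$, which proves the claim.

Now discard the chains whose root lies in $I$. The remaining chains that reach $I$ have weight at least $|I^+|$ if $I$ is short, and at least $|I^-|$ if $I$ is long. Let $T$ be one of them.

If $T$ does not separate $I$ after the repair, then it has no point in $I$. It skips a bridge $B\subseteq I$ owned by a selected chain $T_j$. The chain $T_j$ was discarded, since $z_j\in B$, and the other end of $B$ is a plus point of $T_j$ in $I$. It remains to show that $z^*\notin I$, so that $T_j$ separates $I$ in place of $T$, and that $T_j$ replaces no other chain.

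If $j=1$ or $j=h$, then $z^*$ is the root of $T$ and $T_j$ owns only one bridge, so both statements hold. Otherwise $T_j$ owns two bridges, $[a-p,z_j]$ and $[z_j,a]$, where $a\in Y$. If $B=[z_j,a]$, then $T$ contains $a-p$ and $z_j+p$, so $I\subseteq(a-p,\ z_j+p)$. Thus $I$ contains neither the other bridge nor another point of $X$. The other choice of $B$ is symmetric.

So the chains cover the circle, and (5) follows from Lemma 1. ∎

We next choose the weighting. For a piece with $h\ge2$, let $\Delta\in\{1,\dots,p-1\}$ be the residue of $Y$ minus that of $X$, modulo $p$. Define
$$\chi(P)=\begin{cases}-1&\text{if } p-r\le\Delta\le r,\\ +1&\text{if } r<\Delta<p-r,\\ 0&\text{otherwise,}\end{cases}$$
and put $\chi(P)=0$ if $h=1$. The value $+1$ occurs only when $\tau<\frac12$, and the value $-1$ only when $\tau\ge\frac12$.

Pieces of height 1 are called *preferred*. A piece with $h\ge2$ is preferred if $\chi(P)=0$ in the case $\tau<\frac12$, or if $\chi(P)=-1$ in the case $\tau\ge\frac12$.

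**Lemma 4:** *Every weighting has $\kappa=\tau+\frac1p\sum_P y(P)\chi(P)$. Moreover, there is a weighting in which the chains of nonpreferred pieces have weight at most $(1-2\tau)p$ if $\tau<\frac12$, and at most $(2-2\tau)p$ if $\tau\ge\frac12$.*

*Proof.* For a chain $T$, put $\omega=\operatorname{last}(T)-(q-p)-\operatorname{first}(T)$. Then $|\omega|<p$, and $T$ is open exactly when $\omega<0$. The weighted sum of $\omega$ over all chains is zero, since each column is a starting column with weight 1 and an ending column with weight 1. Hence $\kappa p$ is the weighted sum of $(\omega\bmod p)/p$.

If a chain starts and ends in the same column, then $\omega\bmod p=r$. For the first and last chains of a piece with $h\ge2$, the two residues are $(r+\Delta)\bmod p$ and $(r-\Delta)\bmod p$. Their sum is $2r+p\chi(P)$. This proves the formula.

Give weight 1 to the pieces of height 1. Then put as much weight as possible on the other preferred pieces without exceeding 1 on any column. Let $\mathcal X$ and $\mathcal Y$ be the sets of residues of the unsaturated nonfree and free columns. The weight still missing on $\mathcal Y$ is the sum, over $\mathcal X$, of $h-1$ times the missing weight. So the weighting can be completed, and the chains added in doing so have weight at most $|\mathcal X|+|\mathcal Y|$.

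Suppose that these sets are nonempty. Let $J=\{-r,\dots,r\}$ if $\tau<\frac12$, and $J=\{p-r,\dots,r\}$ otherwise. By maximality, $\mathcal X+J$ is disjoint from $\mathcal Y$ modulo $p$. Adding $\{0,1\}$ enlarges every nonempty proper set of residues, so $|\mathcal X+J|\ge|\mathcal X|+|J|-1$. Thus $|\mathcal X|+|\mathcal Y|\le p-|J|+1$, which is the stated bound. ∎

## 5. The upper bound on a bidirectional cycle

We use the weighting of Lemma 4 and obtain a contradiction in each of three ranges of $\rho$.

### 5.1 The case $\rho>2$

Here $k\ge4$. Put $\beta=1/\gamma$. For a piece $P$ of height $h$ with $\pi(P)$ plus points, define
$$g(P)=\beta\,\bigl(c(P)-3R(P)\bigr)-\pi(P)+h .$$

**Lemma 5:** *Every piece has $g(P)\ge1$. If $h$ is odd, then $g(P)\ge1+\beta$. If $h=4$, then $g(P)\ge4\beta-5$.*

*Proof.* The case $h=1$ is immediate. For $h\ge2$, choose a point $a_j$ of $Y$ in each gap. We bound $3R(P)$ by the total cost of three repairs. The first selects no chain and costs at most $\sum_jc(a_j)$.

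If $h$ is even, the second repair selects all odd $j$ with $z^*=z_{j+1}$, and the third selects all even $j$ with $z^*=z_{j-1}$. If $h$ is odd, both select all even $j$, one with $z^*=z_{j-1}$ and the other with $z^*=z_{\min(j+2,h)}$. These two repairs add no plus points. Together they use each minus point at most once, and they do not use $z_2$ when $h$ is odd. There remain $\pi(P)-h+1$ unused plus points, which gives the first two bounds.

If $h=4$, the piece contains three copies of each $a_j$. Counting the first repair three times gives $c(P)-3R(P)\ge(\pi(P)-9)\gamma+4$. ∎

Let $v(P)=(g(P)-3\chi(P))/h$, and let $G$ be the average of $v(P)$ under the probabilities $y(P)h/p$. The weighted sums of $c(P)$, $\pi(P)$ and $h$ are $3pw$, $\rho p$ and $p$, respectively. So (5) and Lemma 4 give
$$G<3\tau-\rho+1=4\tau+2-k. \tag{6}$$

If $\tau<\frac12$, then $v\ge0$ on preferred pieces and $v\ge-1$ on the others. Hence $G\ge2\tau-1\ge4\tau-2$, contrary to (6).

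Now let $\varphi=1-\tau\in(0,\frac12]$, so that $\rho=k-2+\varphi$. Then $v\ge0$ on all pieces, the preferred pieces have probability at least $1-2\varphi$, and (6) reads $G<6-k-4\varphi$. Thus $k$ is 4 or 5. From (1) and (3),
$$\beta>\frac{4\rho}{9\rho-16}. \tag{7}$$

Suppose that $k=5$. A preferred piece has $v\ge1$ if $h\le4$, and $v\ge(4+\beta)/5$ if $h=5$. If $\beta\ge1$, then $G\ge1-2\varphi$. If $\beta<1$, then (7) gives $\varphi>\frac15$, and $G\ge\frac45(1-2\varphi)$. In both cases $G>1-4\varphi$, contrary to (6).

Suppose that $k=4$. Then (7) gives $\beta>(8+4\varphi)/(2+9\varphi)\ge20/13$. Lemma 5 yields the following lower bounds on $v$.

| $h$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| preferred | $1+\beta$ | $2$ | $(4+\beta)/3$ | $\beta-1/2$ |
| nonpreferred | – | $1/2$ | $(1+\beta)/3$ | $\beta-5/4$ |

Every entry of the first row is at least $v_1=\min(2,\beta-\frac12)$. Every entry of the second is at least $v_2=\min(\frac12,\beta-\frac54)$. Since $v_1>v_2>0$,
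$$G\ge(1-2\varphi)v_1+2\varphi v_2 .$$
We claim that the right side is at least $2-4\varphi$. This is clear if $v_1=2$. Otherwise, according to the value of $v_2$, we need
$$(1-2\varphi)\beta\ge\tfrac52-6\varphi\qquad\text{or}\qquad\beta\ge\tfrac52(1-\varphi).$$
Substituting the lower bound on $\beta$ reduces these to
$$92\varphi^2-45\varphi+6\ge0\qquad\text{and}\qquad45\varphi^2-27\varphi+6\ge0 .$$
Both hold, because the discriminants are negative. This again contradicts (6).

### 5.2 The case $\rho\le3/2$

In this case and the next, $k=3$ and $\tau=2-\rho$. Let $mp$ be the number of free columns, which is also the number of gaps. The *price* of a gap is the least capacity of a plus point in it. Let $Up$ be the sum of all prices.

Using repairs that select no chain in (5) gives the first inequality below. For the second, match the gaps with the free columns, and take from each free column a point in its gap.
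$$w<U+\kappa\gamma,\qquad C\ge U+(\rho-m)\gamma. \tag{8}$$

If $\rho\le\frac32$, then $\tau\ge\frac12$, so $\kappa\le\tau$. By (1) and (2), $\rho>\frac43$. All heights are at most 3, so $m\le\frac23$. Hence $\rho-m>\frac23>\tau$, and (8) gives $C>w$. Then (1) gives $w>\frac12\ge\rho-1$, contrary to (2).

### 5.3 The case $3/2<\rho\le2$

Write $\rho=\frac32+\eta$, so that $\tau=\frac12-\eta$. Every nonpreferred piece has at least two chains, so Lemma 4 gives
$$\kappa\le\tau+\tfrac12(1-2\tau)=\tfrac12 .$$
Let $\sigma p$ be the number of columns of height 1 or 3. Since the heights sum to $p$,
$$x=(1-\sigma)/2,\qquad m\le(1+\sigma)/2 .$$

Put $L=U-m\gamma$ and $M=C-\rho\gamma-L$. Both are nonnegative, and $M$ is the slack in the second inequality of (8). We will show that $M$ must be small, and then that it cannot be. By (1) and (8),
$$3w\ge1+\rho\gamma+L+M,\qquad w<L+(1+\sigma/2)\gamma. \tag{9}$$
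Hence $2w>1+(\frac12+\eta-\frac\sigma2)\gamma+M$. Comparing this with (2) and (4), we obtain
$$\left(\tfrac12+\eta-\tfrac\sigma2\right)\gamma<2\eta,\qquad M+\sigma<\left(\tfrac12-3\eta+\tfrac\sigma2\right)\gamma. \tag{10}$$

By (1) and (2), $\gamma<3-4/\rho\le1$. The second inequality of (10) then gives $\frac\sigma2<\frac12-3\eta$. In particular $\eta<\frac16$, so $0<r<p/2$. The coefficient of $\gamma$ in the first inequality of (10) exceeds $4\eta$, and therefore $\gamma<\frac12$.

Put $\mu=\eta+\sigma/2$. Since $2\sigma\gamma\le\sigma$, the inequalities (10) imply
$$\left(\tfrac12+\mu+\sigma\right)\gamma<2\mu,\qquad M<\left(\tfrac12-3\mu\right)\gamma. \tag{11}$$
In particular $\mu<\frac16$. To bound $M$ from below, we first exclude two configurations.

**Lemma 6:** *(a) No column has height 1.*

*(b) There is no point $z$ such that, with $a=z+r$ and $\bar z=z+2r-p$, the column of $a$ is free and the columns of $z$ and $\bar z$ have minus point sets $\{z,z+p\}$ and $\{\bar z,\bar z+p\}$.*

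*Proof.* Pad the circle with $r$ copies of $e$, as for (4). Let $Z$ be a group with $h$ minus points in the padded circle, and suppose that any $p+r$ consecutive points contain at most $h+1$ points of $Z$.

After the copies are identified, the family of Lemma 2 covers the multiset $Z$ up to $e$ on the original circle. Indeed, the only intervals in question are the short intervals $I\ni e$ for which $I'$ is long. For these, $|I'|\le p+r$ and
$$\operatorname{sep}(I)\ge|Z\cap I'^-|=|Z\cap I'^+|-\bigl(|Z\cap I'|-h\bigr)\ge|Z\cap I'^+|-1 .$$

(a) The observation applies to a padded column $Z$ of height 1. Lemma 1 gives $c(Z)<4\gamma$. But $c(Z)\ge1+2\gamma>4\gamma$.

(b) Suppose that such a point exists, and let $Z$ be the union of the padded columns of $z$ and $a$. Its consecutive points are alternately $r$ and $p-r$ apart, so the observation applies with $h=2$. Lemma 1 gives $c(Z)+1>\frac43(c(Z)-\gamma)$, that is, $c(Z)<3+4\gamma$. Since $c(Z)\ge2+c(a)+3\gamma$, we obtain
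$$c(a)<1+\gamma .$$

Now read point numbers modulo $q=3p-r$. The point $a-p$ either lies in the column of $a$ or is the third point $z+2p$ of the column of $z$. In both cases it is plus. Likewise $a+p$ lies in the column of $a$ or equals $\bar z-p$, so it is plus.

Consider the sets
$$F=\{a-p,\ a,\ z+p\},\qquad \bar F=\{\bar z,\ a,\ a+p\}.$$
Each has one minus point and divides the circle into steps $p$, $p$ and $p-r$. Hence $\{F\}$ satisfies the covering inequalities for $F$, except for a loss of 1 on short intervals containing $[a,z+p]$. The same holds for $\bar F$, with $[\bar z,a]$ as the exception. No short interval contains both stretches, because $2(p-r)>p$.

So $\{F,\bar F\}$ covers the multiset union of $F$ and $\bar F$ up to $a$. By Lemma 1,
$$4c(a)>c(F)+c(\bar F)\ge2+2\gamma+2c(a).$$
Thus $c(a)>1+\gamma$, a contradiction. ∎

By part (a), we now have $m=1-x=(1+\sigma)/2$.

**Lemma 7:** *$M\ge\lambda L$, where $\lambda=\min(\frac12-2\mu,\ \frac13)$.*

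*Proof.* Fix $\theta\ge\gamma$. Call a plus point *heavy* if its capacity exceeds $\theta$, and a gap *heavy* if its price exceeds $\theta$. Let $\varepsilon p$ be the number of heavy points minus the number of heavy gaps. We claim that if some gap is heavy, then
$$\varepsilon\ge\min(x/2-\eta,\ m/3). \tag{12}$$

Every free column meets a heavy gap and so contains a heavy point. Define the *surplus* of a free column as its number of heavy points minus 1. Define the surplus of any other column as its number of heavy points plus its number of gaps that are not heavy. Surpluses are nonnegative integers. They sum to $\varepsilon p$, because there are as many gaps as free columns.

Call a column *regular* if its surplus is zero. If no free column is regular, or no nonfree column is regular, then $\varepsilon\ge\min(x,m)=x$ and (12) holds. So assume that both kinds occur.

A regular free column has a unique heavy point, and this is its only point in each heavy gap. The gaps of one column are disjoint. It follows that a regular nonfree column has exactly one gap, of the form $(z,z+p)$. Let $z_{\min}$ and $z_{\max}$ be the extreme values of $z$ over these columns. The heavy point of every regular free column lies in $(z_{\max},\ z_{\min}+p)$.

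Let $\mathcal A$ consist of the columns of $z_{\min},\dots,z_{\max}$, and let $\mathcal B$ consist of the others. Then the regular columns in $\mathcal A$ are nonfree, and those in $\mathcal B$ are free. Write $|\mathcal A|=\psi p$. Let $\varepsilon_1p$ and $\varepsilon_2p$ be the numbers of irregular columns in $\mathcal A$ and $\mathcal B$. We have
$$\varepsilon_1+\varepsilon_2\le\varepsilon,\qquad\psi\ge x-\varepsilon_2,\qquad1-\psi\ge m-\varepsilon_1 .$$

Consider the integers $z$ with
$$z_{\min}+p-2r\le z\le z_{\max},\qquad z_{\max}<z+r<z_{\min}+p .$$
Since $p-2r=2\eta p$, there are at least $p\min(\psi-2\eta,\ \tau,\ 1-\psi)$ of them. For each, the columns of $z$ and $z+2r-p$ lie in $\mathcal A$, and the column of $z+r$ lies in $\mathcal B$. If all three were regular, they would form the configuration excluded by Lemma 6(b).

A column of $\mathcal A$ occurs in at most two of these triples, and a column of $\mathcal B$ in at most one. Hence
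$$\min(\psi-2\eta,\ \tau,\ 1-\psi)\le2\varepsilon_1+\varepsilon_2 .$$
According to which term is smallest, we get $x-2\eta\le2\varepsilon$, or $\tau\le2\varepsilon$, or $m\le3\varepsilon$. Since $\tau\ge x-2\eta$, this proves (12).

Next,
$$\frac{x/2-\eta}{m}=\frac{\frac12-2\mu+\frac\sigma2}{1+\sigma}\ge\frac12-2\mu ,$$
so (12) gives $\varepsilon\ge\lambda m$. There are at most $mp$ heavy gaps. Thus $\varepsilon p$ is at least $\lambda$ times the number of heavy gaps, and this also holds when there are none. Integrating over $\theta\ge\gamma$ gives $Mp\ge\lambda Lp$. ∎

We can now finish the proof. Both possible values of $\lambda$ satisfy
$$\lambda\left(\tfrac32-8\mu\right)\ge\tfrac12-3\mu ,$$
since the difference of the two sides is $\mu/3$ for $\lambda=\frac13$ and $(4\mu-\frac12)^2$ for $\lambda=\frac12-2\mu$. As $\lambda>0$, Lemma 7 and (11) give $L<(\frac32-8\mu)\gamma$. Eliminating $w$ from (9), we obtain
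$$1<2L+\left(\tfrac32-\mu+2\sigma\right)\gamma<\left(\tfrac92-17\mu+2\sigma\right)\gamma .$$
Together with the first inequality of (11) and $4\mu<1$, this yields
$$\tfrac12+\mu+\sigma<2\mu\left(\tfrac92-17\mu+2\sigma\right)\le9\mu-34\mu^2+\sigma .$$
Hence $68\mu^2-16\mu+1<0$. This is impossible, since the left side equals $(8\mu-1)^2+4\mu^2$.

Every value of $\rho$ leads to a contradiction, so the congestion is at most $4/3$. With the second example of Section 2, this proves Theorem 1. ∎
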